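# One outbreak, one S-curve: a single-peak theorem for the Kermack–McKendrick model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Log-transformed counts of an infectious disease are often fitted by S-shaped curves, and a second S-curve is read as evidence that transmission has changed. This reading presumes that an undisturbed epidemic has only one wave. We prove this for the epidemic curve of the general Kermack–McKendrick model whenever infectivity is a unimodal function of the time since infection. The result holds for every reproduction number above one and requires neither smoothness nor log-concavity of the infectivity profile. It implies that the count $Y$ and the transformed count $\log(1+Y)$ are each a single S-curve, also after under-reporting and a log-concave reporting delay. We then locate the boundary of the phenomenon. The force of infection has one peak for all unimodal profiles if and only if the remaining susceptibility is a concave function of the fraction infected. Mass action lies exactly on this boundary, and heterogeneous susceptibility lies beyond it. Finally, a profile arbitrarily close to a unimodal one can produce any number of waves.

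## 1 Introduction

During an outbreak, cumulative counts usually bend upward and then level off. Shi, Chen and Dong (2021) described the transformed COVID-19 counts $Z=\log(1+Y)$ by a clustering-segmented autoregressive sigmoid (CSAS) model. Each cluster of regions follows a sequence of S-curves, and the change points between them are explained by control policies. The sigmoid shape is motivated by the logistic differential equation.

This explanation depends on a mathematical premise: *if nothing changes, there is only one S-curve.* The premise holds for the logistic equation, but that equation has no memory. Real infectivity depends on the time since infection, and feedback with a delay often oscillates. The standard model with such memory is the integral equation of Kermack and McKendrick (1927), in which the infectivity profile $A$ is arbitrary. Diekmann (1977) showed that a vanishingly small introduction leads to a curve that is determined up to a time shift. Barbour and Reinert (2013) obtained the same curve from large stochastic epidemics.

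The initial growth rate and final size of this curve are classical, but much less is known about its shape. A single peak is elementary for an exponential profile, which gives the SIR equations. For a rectangular profile with no latency, the curve is exactly logistic. Tverskoi, Gothard and Rempala (2026) use a unimodal incidence curve to order peak times when the infectious period is fixed. Bootsma et al. (2023) observe that the size and timing of a peak must in general be found numerically, and they give two-group examples with several peaks. Alutto et al. (2023) give conditions for several peaks at a node of a network SIR model. We know of no earlier single-peak theorem for general profiles.

The difficulty is that the convolution of two unimodal functions need not be unimodal. By Ibragimov (1956), a density preserves unimodality under convolution exactly when it is log-concave. This excludes lognormal profiles and mixtures of acute and chronic infection. For a general unimodal profile, a single peak has to come from the nonlinear feedback itself.

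We obtain four results: (1) every unimodal profile gives a single wave, under mass action and under any concave depletion of susceptibles; (2) concavity is necessary for the force of infection to be always unimodal; (3) nearly unimodal profiles, or gamma-distributed susceptibility, can give arbitrarily many waves; (4) the transformed count of an undisturbed epidemic is a single S-curve.

The proof uses sign-change comparisons in the tradition of Karlin (1968). Log-concavity on the rising side also serves as a step toward unimodality in Yamazato's (1978) work on self-decomposable laws. The new ingredients are the comparisons with moving windows of past infections in Lemmas 3 and 4.

## 2 Main results

Let $C(t)\in[0,1]$ be the fraction infected by time $t$, and let $i=C'$ be the incidence. The model is

$$
i(t)=\sigma(C(t))\,\lambda(t),\qquad \lambda(t)=(A*i)(t)=\int_0^\infty A(\tau)\,i(t-\tau)\,d\tau,\qquad t\in\mathbb R, \tag{1}
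$$

where $\lambda$ is the force of infection and $\sigma$ is the remaining susceptibility. The original model is *mass action*, $\sigma(c)=1-c$.

**Assumption 1.** The profile $A$ is nonnegative, $\hat A(s)=\int_0^\infty e^{-s\tau}A(\tau)d\tau$ is finite for every $s>0$, and $1<R_0=\int_0^\infty A\le\infty$.

**Assumption 2.** The function $\sigma$ is continuous and nonincreasing on $[0,1]$ and positive on $[0,1)$. It satisfies $\sigma(0)=1$, $\sigma(1)=0$ and $\sigma(c)\ge1-Kc$ for some constant $K$.

Let $r>0$ solve $\hat A(r)=1$. The *epidemic curve* is the nondecreasing, continuously differentiable solution of (1) with $e^{-rt}C(t)\to1$ as $t\to-\infty$. Lemma 1 shows that it exists and is unique.

A function is *unimodal* if it is nondecreasing up to some point and nonincreasing afterwards. Either part may be empty. A function is *S-shaped* if it is convex up to some point and concave afterwards.

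**Theorem 1.** *Under Assumptions 1 and 2, let $A$ be unimodal and $\sigma$ concave. Then there is $t^*\in(-\infty,\infty]$ such that*

*(a) $\lambda$ is nondecreasing on $(-\infty,t^*)$ and nonincreasing on $(t^*,\infty)$;*

*(b) $i$ is log-concave on $(-\infty,t^*)$ and nonincreasing on $(t^*,\infty)$.*

*In particular, $i$ is unimodal and $C$ is S-shaped. Under mass action, $i$ increases strictly to a unique maximum and then decreases strictly.*

**Remark 1.** The theorem covers all gamma, Weibull, lognormal and log-logistic profiles, with or without a fixed latent period, and all nonincreasing profiles. The profile may jump or be unbounded at its mode.

**Remark 2.** The concave function $\sigma(c)=\min\{1,(1-c)/(1-c_0)\}$ describes a mass-action epidemic started from a positive fraction $c_0$ whose infection ages have the stable exponential distribution. Some condition on the start is needed, since a cohort infected at one instant produces separate generations when $A$ is narrow.

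**Remark 3.** Suppose individuals have a random relative susceptibility $X>0$, independent of infectivity, with mean one and finite variance. After a cumulative force $w$, the fraction infected is $G(w)=1-Ee^{-Xw}$. Thus (1) holds with $\sigma(G(w))=G'(w)$, and

$$\sigma'(G(w))=-E(X^2e^{-Xw})/E(Xe^{-Xw}).$$

This is strictly increasing unless $X$ is constant, so heterogeneity makes $\sigma$ strictly convex. A gamma law of shape $\nu$ gives $\sigma(c)=(1-c)^{1+1/\nu}$; see Novozhilov (2008).

We use Ibragimov's theorem in the following form: the convolution of a nonnegative integrable unimodal function with an integrable log-concave function is unimodal.

### 2.1 Construction

The construction is a standard monotone iteration. We give it because we need continuity in $(A,\sigma)$.

Put $F(c)=\int_0^c du/\sigma(u)$. Let $G$ be the inverse of $F$, extended by $G(w)=1$ for $w\ge F(1)$ if $F(1)$ is finite. Then $G'=\sigma(G)$. Hence $G$ is nondecreasing, concave and 1-Lipschitz, and $w-Kw^2\le G(w)\le w$. Integration turns (1) into

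$$C=G(A*C). \tag{2}$$

Write $q=\hat A(2r)<1$ and $P(\tau)=e^{-r\tau}A(\tau)$, which is a probability density.

**Lemma 1.** *(a) The epidemic curve exists and is unique. It satisfies $C>0$ and $0\le i\le rC\le re^{rt}$.*

*(b) Let $(A_j,\sigma_j)$ and $(A,\sigma)$ satisfy Assumptions 1 and 2 with a common $K$. Suppose that $\sigma_j\to\sigma$ uniformly and that $\int e^{-s\tau}|A_j-A|\,d\tau\to0$ for every $s>0$. Then $C_j$, $\lambda_j$ and $i_j$ converge pointwise to $C$, $\lambda$ and $i$.*

Proof of Lemma 1. (a) Set $u_0=e^{rt}$ and $u_{n+1}=G(A*u_n)$. By induction, $0\le u_n-u_{n+1}\le Kq^ne^{2rt}$. So $u_n$ decreases to a solution $C$ of (2), with

$$0\le u_n-C\le Kq^ne^{2rt}/(1-q). \tag{3}$$

Because $G$ is concave and nondecreasing, the iteration preserves the inequalities $u(t)\le u(t+h)\le e^{rh}u(t)$ for $h>0$. Thus $C$ is locally Lipschitz and $0\le C'\le rC$ almost everywhere. Taking $n=0$ in (3) gives $e^{-rt}C\to1$, and hence $C>0$. The function $e^{-rt}(A*C')$ is the convolution of $P$ with a bounded function, so it is continuous. Therefore $A*C$ and $C$ are continuously differentiable, and (1) holds.

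If $\tilde C$ is another epidemic curve, then $v=e^{-rt}|C-\tilde C|$ is bounded, vanishes at $-\infty$, and satisfies $v\le P*v$. Hence $v(t)\le E\,v(t-\tau_1-\dots-\tau_n)$ for independent $\tau_l$ with density $P$. The right side tends to zero.

(b) We have $r_j\to r$, $q_j\to q$ and $P_j\to P$ in $L^1$. Since $F_j\to F$ on $[0,1)$, also $G_j\to G$ locally uniformly. Each iterate therefore converges pointwise, and (3) gives $C_j\to C$. It follows that the uniformly bounded functions $e^{-r_jt}i_j$ converge weak-star in $L^\infty$ to $e^{-rt}i$. Convolving with $P_j$ gives $\lambda_j\to\lambda$, and then (1) gives $i_j\to i$. ∎

**Lemma 2.** *If $\sigma$ is a polynomial, then $C$ is an analytic function of $x=e^{rt}$ near $x=0$, and*

$$C=x-ax^2+O(x^3),\qquad a=-\sigma'(0)/\{2(1-q)\}.$$

Proof of Lemma 2. On some complex disc $|w|\le2\delta_0$, the function $G$ is analytic and $|G(w)-w|\le K_1|w|^2$. Put $K_2=4K_1/(1-q)$ and $\delta=\min(\delta_0,1/K_2)$. Suppose $u$ is analytic on $|x|<\delta$ with $|u(x)-x|\le K_2|x|^2$. Then $w(x)=\int A(\tau)u(xe^{-r\tau})d\tau$ satisfies $|w-x|\le qK_2|x|^2\le|x|$, so

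$$|G(w)-x|\le(qK_2+4K_1)|x|^2=K_2|x|^2.$$

The iterates $u_n$ are therefore analytic and uniformly bounded on this disc. Their limit is analytic by Vitali's theorem. The coefficient of $x^2$ in (2) gives $-a=-aq+\sigma'(0)/2$. ∎

### 2.2 The rising phase

In this subsection and in Lemma 4 we treat the *regular case*: $A$ is smooth and unimodal with compact support in $(0,\infty)$, and $\sigma$ is a concave polynomial with $\sigma'(0)<0$. Let $m>0$ be a mode of $A$. Then

$$A'\ge0\text{ on }(0,m),\qquad A'\le0\text{ and }A'\not\equiv0\text{ on }(m,\infty). \tag{4}$$

By (2), $C$ is smooth. It stays below $1$ because $F(1)=\infty$. The incidence is positive near $-\infty$ by Lemma 2. It has no first zero, since $\lambda$ would be positive there. We may therefore define

$$g=i'/i,\qquad p=\lambda'/\lambda,\qquad \ell=-\sigma'(C)\lambda\ge0 .$$

Differentiating, and using $\sigma''\le0$, we get

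$$g=p-\ell,\qquad \ell'=p\ell-\sigma''(C)\,i\lambda\ge p\ell. \tag{5}$$

For $L>0$, let $D_L(s)=C(s)-C(s-L)$ be the fraction infected in a window of length $L$. Since $\sigma$ lies below its tangent at $C(s)$,

$$\sigma(C(s-L))\,\lambda(s)\le i(s)+\ell(s)D_L(s). \tag{6}$$

By Lemma 2, $g\to r$ and $g'=-2ar^2x+O(x^2)$ as $t\to-\infty$. Hence $p>0$ and $g'<0$ near $-\infty$. As $\int\lambda\le R_0<\infty$, the function $p$ has a first zero, which we call $t^*$.

**Lemma 3.** *In the regular case, $g'<0$ on $(-\infty,t^*]$ and $p'(t^*)<0$.*

Proof of Lemma 3. Let $t\le t^*$, and suppose that $g$ is strictly decreasing on $(-\infty,t]$. We show that

$$p'(t)<p(t)\ell(t). \tag{7}$$

By (5), this gives $g'(t)<0$. So $g'$ has no first zero in $(-\infty,t^*]$, and (7) at $t^*$ then gives $p'(t^*)<0$.

*Step 1: $\lambda/D_m$ is nondecreasing on $(-\infty,t]$.* Fix $s\le t$ and put $\bar g=D_m'(s)/D_m(s)$. This is the average of $g$ over $[s-m,s]$ with weight $i$. So $\bar g=g(s-\tau_0)$ for some $\tau_0\in[0,m]$, and

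$$\int_0^m\{g(s-\tau)-\bar g\}\,i(s-\tau)\,d\tau=0 .$$

Consequently,

$$\lambda'(s)-\bar g\lambda(s)=\int_0^\infty\{A(\tau)-A(\tau_0)\mathbf 1_{\tau\le m}\}\,\{g(s-\tau)-\bar g\}\,i(s-\tau)\,d\tau .$$

Both factors in braces are nonpositive for $\tau<\tau_0$ and nonnegative for $\tau>\tau_0$. Hence $\lambda'/\lambda\ge D_m'/D_m$ at $s$.

*Step 2: a bound on the growth rate at time $t-m$.* Define the numbers

$$\gamma=g(t-m),\qquad k=i(t)/D_m(t).$$

We have $i(t-m)=\int_{-\infty}^{t-m}g\,i\ge\gamma\,C(t-m)$ and $D_m\le C$. Step 1 and (6) now give

$$\gamma\le\frac{i(t-m)}{D_m(t-m)}=\sigma(C(t-m))\frac{\lambda(t-m)}{D_m(t-m)}\le\sigma(C(t-m))\frac{\lambda(t)}{D_m(t)}\le k+\ell(t). \tag{8}$$

*Step 3: a function with the signs of $A'$.* Put

$$H(s)=\int_{t-m}^s\{\gamma-g(u)\}\,i(u)\,du,\qquad\text{so that}\qquad H'=\gamma i-i'.$$

Fix $\kappa\in[0,k]$. For $s<t-m$ we have $H'(s)<0<H(s)$, so $H'-\kappa H<0$ there.

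Now let $s\in[t-m,t]$. Since $di/dC=g$ is decreasing, $i-k\{C-C(t-m)\}$ is a concave function of $C$ on this interval. It is positive at time $t-m$ and zero at time $t$, so it is nonnegative in between. Thus

$$\kappa H(s)\le k\{\gamma-g(s)\}\{C(s)-C(t-m)\}\le\{\gamma-g(s)\}\,i(s)=H'(s).$$

Combining these signs with (4) and integrating by parts, we obtain, at time $t$,

$$0<\int_0^\infty A'(\tau)(H'-\kappa H)(t-\tau)\,d\tau=(\gamma\lambda'-\lambda'')-\kappa(\gamma\lambda-\lambda').$$

Since $\lambda''/\lambda=p'+p^2$, this says that

$$p'<(\gamma-p)(p-\kappa)\qquad\text{for every }\kappa\in[0,k].$$

Recall that $p(t)\ge0$. If $p\le k$, the choice $\kappa=p$ gives $p'<0\le p\ell$. If $p>k$, then $\gamma-p\le\ell$ by (8), and the choice $\kappa=k$ gives $p'<\ell(p-k)\le p\ell$. This proves (7). ∎

### 2.3 The falling phase

After $t^*$ we no longer track log-concavity. To exclude a later rise, we use a window that joins two times with the same force of infection.

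**Lemma 4.** *In the regular case, $\lambda'<0$ on $(t^*,\infty)$.*

Proof of Lemma 4. By Lemma 3, $\lambda'<0$ immediately after $t^*$. Suppose that $\lambda'$ has a next zero $t_2>t^*$. Since $\lambda$ increases from zero on $(-\infty,t^*]$, there is $t_1<t^*$ with $\lambda(t_1)=\lambda(t_2)$. Put $L=t_2-t_1$ and $\rho=i/D_L$, so that

$$\rho'/\rho=g-D_L'/D_L .$$

We claim that $\rho$ is strictly decreasing on $(-\infty,t_2]$. For $s\le t^*$, the ratio $D_L'(s)/D_L(s)$ is a weighted average of $g$ over $[s-L,s]$. It exceeds $g(s)$ by Lemma 3, so $\rho'(s)<0$.

For $t^*<s<t_2$ we have $s-L<t_1$, and hence $\lambda(s-L)\le\lambda(t_1)=\lambda(t_2)\le\lambda(s)$. By (6),

$$i(s-L)\le\sigma(C(s-L))\lambda(s)\le i(s)+\ell(s)D_L(s).$$

That is, $D_L'/D_L\ge-\ell$ at $s$. Thus $\rho'/\rho\le g+\ell=p<0$, which proves the claim.

Let $\rho_0=\rho(t_2-m)$. Then $\rho(t_2-\tau)-\rho_0$ is negative for $0\le\tau<m$ and positive for $\tau>m$. By (4),

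$$0>\int_0^\infty A'(\tau)\,(i-\rho_0D_L)(t_2-\tau)\,d\tau=\lambda'(t_2)-\rho_0\{\lambda(t_2)-\lambda(t_1)\}=0 .$$

This is a contradiction. ∎

Proof of Theorem 1. In the regular case, (a) and (b) follow from Lemmas 3 and 4, because $g=p-\ell<0$ after $t^*$.

In general, let $A_j$ be the convolution of $\min(A,j)\mathbf 1_{(0,j)}$ with a smooth log-concave density supported in $[\delta_j,2\delta_j]$. By Ibragimov's theorem, $A_j$ is unimodal. If $\delta_j>0$ tends to zero fast enough, then $A_j\to A$ as in Lemma 1(b), and $\int A_j>1$ for large $j$.

Let $\sigma_j$ be the Bernstein polynomial of degree $j$ of $(1-1/j)\sigma(c)+(1-c)/j$. Bernstein polynomials preserve monotonicity, concavity, end values and linear functions. So $\sigma_j$ is concave, satisfies Assumption 2 with $K=1$, and has $\sigma_j'(0)\le-1/j$. Also $\sigma_j\to\sigma$ uniformly.

The pairs $(A_j,\sigma_j)$ are regular. Along a subsequence, their peak times converge to some $t^*\in[-\infty,\infty]$. Monotonicity and log-concavity survive pointwise limits, so Lemma 1(b) gives (a) and (b). We cannot have $t^*=-\infty$, since $\lambda\ge0$ vanishes at $-\infty$ and is not identically zero. As $i$ is continuous, (b) makes it unimodal.

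Under mass action, $G(w)=1-e^{-w}$ is a Bernstein function. Bernstein functions are real analytic on $(0,\infty)$ and are closed under finite-valued positive mixtures, composition and finite pointwise limits (Schilling, Song and Vondraček, 2012, Chapter 3). Hence every $u_n$, and then $C$, is a Bernstein function of $x=e^{rt}$. So $i$ is real analytic and is constant on no interval. It is also integrable, so its mode is finite and unique. ∎

### 2.4 The converse

Concavity entered through (5) and (6). We now show that no weaker condition on $\sigma$ gives Theorem 1(a).

**Theorem 2.** *Let $\sigma$ satisfy Assumption 2 and be strictly decreasing and continuously differentiable on $[0,1)$. Then $\lambda$ is unimodal for every unimodal profile satisfying Assumption 1 if and only if $\sigma$ is concave. If $\sigma$ is not concave, unimodality fails for a profile that is a positive combination of two decaying exponentials.*

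Proof of Theorem 2. Only necessity remains to be shown. For $0<\varepsilon<R$, take $A(\tau)=(R-\varepsilon)e^{-\tau}+\varepsilon$. The function $I(t)=\int_0^\infty e^{-\tau}i(t-\tau)d\tau$ satisfies $I'=i-I$, and $\lambda=(R-\varepsilon)I+\varepsilon C$. Hence

$$\lambda'=Ri-\lambda+\varepsilon C .$$

Since $i\ge\varepsilon C\sigma(C)$, the curve $C$ increases strictly through all of $(0,1)$. Write $\lambda=\Lambda(C)$, $z=\varepsilon/\Lambda$ and $f=R-1/\sigma$. Then

$$\Lambda'(c)=f(c)+\frac{c}{\sigma(c)}\,z(c),\qquad\Lambda(0+)=0. \tag{9}$$

We first let $\varepsilon\to0$ with $R$ fixed. Put $\Lambda_0(c)=\max(0,\int_0^cf)$. By (9), $\Lambda\ge\Lambda_0$. If $\Lambda(c)>\sqrt\varepsilon$, let $c'$ be the last point before $c$ at which $\Lambda=\sqrt\varepsilon$. Then $z\le\sqrt\varepsilon$ on $[c',c]$, so

$$\Lambda(c)\le\sqrt\varepsilon+\int_{c'}^cf+\frac{\sqrt\varepsilon}{\sigma(c)}\le\Lambda_0(c)+\sqrt\varepsilon\Big(1+\frac1{\sigma(c)}\Big).$$

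The last step holds because $f$ is decreasing, which makes $c'\mapsto\int_{c'}^cf$ convex on $[0,c]$. Therefore $\Lambda\to\Lambda_0$ pointwise.

The set $\{\Lambda_0>0\}$ is an interval $(0,c_R)$. Here $c_R=0$ for $R\le1$, $c_R>0$ for $R>1$, and $c_R\to0$ as $R\downarrow1$. Define

$$z_0(c)=0\ \text{ for }c<c_R,\qquad z_0(c)=\{1-R\sigma(c)\}/c\ \text{ for }c>c_R .$$

Integrating (9) shows that the average of $z$ over any compact interval in $(0,1)$, with weight $c/\sigma(c)$, converges to the same average of $z_0$.

If $\lambda$ is unimodal, then $z$ is nonincreasing and then nondecreasing. For three disjoint intervals, its average over the middle one is then at most the larger of the other two averages. So it suffices to choose $R$ and continuity points $c_1<c_2<c_3$ of $z_0$ with

$$z_0(c_2)>\max\{z_0(c_1),z_0(c_3)\}. \tag{10}$$

Let $\varphi(c)=\sigma(c)-c\sigma'(c)\ge\sigma(c)$. Then $\varphi(0)=1$, and $z_0'=(R\varphi-1)/c^2$ on $(c_R,1)$. In the sense of distributions, $\varphi'=-c\sigma''$. If $\sigma$ is not concave, $\varphi$ therefore fails to be nondecreasing. There are two cases.

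(i) Suppose $\varphi(c_2)<1$ for some $c_2$. Choose $R>1$ with $R\varphi(c_2)<1$ and $c_R<c_2$. Then $z_0$ vanishes on $(0,c_R)$, while $z_0(c_2)>0$ and $z_0'(c_2)<0$. This gives (10).

(ii) Otherwise there are $0<c_1<c_3$ with $\varphi(c_1)>\varphi(c_3)\ge1$. Choose $R$ with $\varphi(c_3)<1/R<\varphi(c_1)$. Then $c_R=0$ and $z_0'(c_1)>0>z_0'(c_3)$, which again gives (10).

Thus $\lambda$ is not unimodal for small $\varepsilon$. This failure is a strict inequality among three values of $\lambda$. By Lemma 1(b), it persists for the profile $(R-\varepsilon)e^{-\tau}+\varepsilon e^{-\delta\tau}$ when $\delta>0$ is small. ∎

Among the populations of Remark 3, the homogeneous one is therefore the only one in which the force of infection is unimodal for all unimodal profiles.

## 3 Examples with many waves

We next show that the incidence itself can have many peaks just outside the hypotheses of Theorem 1. We say that $i$ has *at least $n$ waves* if there are times $t_1<s_1<t_2<\dots<s_{n-1}<t_n$ with $i(s_j)<\min\{i(t_j),i(t_{j+1})\}$ for all $j$. By Lemma 1(b), this property survives small changes of the profile.

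**Theorem 3.** *Let $n\ge2$.*

*(a) Under mass action, for every $\varepsilon>0$ there are a nonincreasing integrable profile $\bar A$ and a profile $A$ with $\bar A\le A\le(1+\varepsilon)\bar A$ such that the incidence for $A$ has at least $n$ waves.*

*(b) If $\sigma(c)=(1-c)^\alpha$ with $\alpha>1$, some compactly supported unimodal profile gives at least $n$ waves.*

Together with Theorem 1, part (b) gives an exact threshold in the power family: the incidence is unimodal for all unimodal profiles if and only if $\alpha\le1$.

Proof of Theorem 3. (a) Let $B(s)=1+\varepsilon\cos^2(\pi s)$ and

$$A_M(\tau)=2e^{-\tau}+M^{-2}B(\tau/M)\,\mathbf 1_{\tau\le(n+1)M}.$$

Replacing $B$ by $1$ defines $\bar A$. As $M\to\infty$, the curve $C_M$ converges pointwise to the curve for $2e^{-\tau}$. By (2), the final size $c_\infty$ of that curve is the positive root of $c=1-e^{-2c}$, so $c_\infty>3/4$.

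Define $I_M$ as in the proof of Theorem 2, and put

$$J_M(t)=\int_0^{(n+1)M}B(\tau/M)\,i_M(t-\tau)\,d\tau\le1+\varepsilon .$$

Then

$$i_M=(1-C_M)(2I_M+M^{-2}J_M),\qquad I_M'=-(2C_M-1)I_M+M^{-2}(1-C_M)J_M. \tag{11}$$

There is a fixed $t_0$ such that $C_M(t_0)>3/4$ for all large $M$. Since $I_M\le1$, (11) shows that $I_M$ and $i_M$ are $O(e^{-t/2}+M^{-2})$ for $t\ge t_0$, uniformly in $M$. For $T\ge|t_0|$, the integral of $i_M$ over $(-\infty,(n+1)M]\setminus[-T,T]$ is therefore $O(e^{-r_MT}+e^{-T/2}+M^{-1})$, where $r_M\to1$.

Letting first $M$ and then $T$ tend to infinity, we find that

$$C_M(sM)\to c_\infty,\qquad J_M(sM)\to c_\infty B(s),$$

uniformly for $s$ in compact subsets of $(0,n+1)$. Solve the linear equation for $M^2I_M$ in (11) on $[sM-\sqrt M,sM]$. Its initial value is bounded and its coefficients converge uniformly. Hence $M^2I_M(sM)\to(1-c_\infty)c_\infty B(s)/(2c_\infty-1)$. Substitution in the first equation of (11) gives

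$$M^2i_M(sM)\to\frac{c_\infty(1-c_\infty)}{2c_\infty-1}\,B(s).$$

For large $M$, the times $t_j=jM$ and $s_j=(j+\tfrac12)M$ give $n$ waves.

(b) We construct positive nondecreasing step profiles by induction, starting from $A=1$. Suppose that such a profile $A$, with final value $a$ and curve $C$, gives at least $j$ waves. Here $i>0$ everywhere and $C(t)\to1$. Put $A_M=A+\mathbf 1_{(M,\infty)}$.

As $M\to\infty$, the $j$ waves persist. By monotonicity, $C_M(M+s)\to1$ for every fixed $s$. Since $A*i_M$ is a finite combination of translates of $C_M$ with total weight $a$,

$$\lambda_M(M+s)=(A*i_M)(M+s)+C_M(s)\to a+C(s).$$

Also $\lambda_M\le a+1$. So $i_M(M)\to0$, and

$$-\{\log\sigma(C_M)\}'=\alpha(1-C_M)^{\alpha-1}\lambda_M\to0$$

uniformly on $[M,M+1]$. Therefore

$$\frac{i_M(M+1)}{i_M(M)}\to\frac{a+C(1)}{a+C(0)}>1 .$$

The times $s_j=M$ and $t_{j+1}=M+1$ add one wave. Once $n$ waves are reached, set the profile to zero beyond a sufficiently large time. The result is unimodal and keeps these waves by Lemma 1(b). ∎

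## 4 Application to log-transformed counts

Confirmed counts are incomplete and delayed. Let $N>0$ be the population size times a constant reporting probability, and let $b$ be the density of the reporting delay on $[0,\infty)$. The confirmed count in the model is $Y=N\,(b*C)$, or $Y=NC$ if there is no delay.

**Corollary 1.** *Under the hypotheses of Theorem 1, suppose that there is no delay or that $b$ is log-concave. Then, for every $N>0$, both $Y$ and $Z=\log(1+Y)$ are S-shaped, and $\log Y$ is concave.*

Proof of Corollary 1. Fix $\theta\in[0,r)$. By Theorem 1(b), $e^{-\theta t}i$ is log-concave and then nonincreasing, so it is unimodal. It is integrable by Lemma 1(a). Since $e^{-\theta\tau}b(\tau)$ is log-concave, Ibragimov's theorem shows that $v=e^{-\theta t}Y'$ is unimodal. The case $\theta=0$ shows that $Y$ is S-shaped.

Put $U=Y'-\theta Y$. As Stieltjes measures, $dU=e^{\theta t}dv$, so $U$ is unimodal as well. Hence $\{Z'>\theta\}=\{U>\theta\}$ is an interval. Because $0\le Z'<r$, this proves that $Z'$ is unimodal.

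Finally, $U(-\infty)=0$. So $\{Y'/Y\ge\theta\}=\{U\ge0\}$ is empty or is an interval unbounded on the left. Since $0\le Y'/Y\le r$, the ratio $Y'/Y$ is nonincreasing. ∎

**Remark 4.** The S-shaped functions thus form a valid null hypothesis for "no change in transmission". This hypothesis requires no knowledge of $R_0$, the reporting probability, or the particular profile and delay. It can be fitted by the shape-constrained least squares method of Feng et al. (2022).

**Remark 5.** Although the S-shape is correct, the probit form of a CSAS segment is only an approximation. Take mass action and no delay, and let $\Phi$ be the standard normal distribution function. Suppose that

$$Z(t)-\sum_{l=1}^Q a_lZ(t-l)=\beta_1+\beta_2\Phi(\beta_3+\beta_4t)$$

on a real interval. Both sides are analytic, so the identity holds on $\mathbb R$. By Lemma 2, $Z=\sum_{n\ge1}z_nx^n$ near $x=0$. The right side approaches its limit at $-\infty$ faster than every power of $x$. Hence $z_n(1-\sum_la_le^{-nrl})=0$ for all $n$, and $z_n=0$ for large $n$. Then $Z$ is a polynomial in $x$, which is impossible because $Z$ is bounded and not constant. Lack of fit of one probit segment therefore does not by itself indicate an intervention.

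## 5 Discussion and Conclusions

In a homogeneous population, one peak of individual infectivity gives one peak of incidence and one S-curve of the log-transformed count. This justifies the premise of the CSAS model well beyond the logistic equation. Within this class of models, a rebound in incidence cannot be caused by latency or by a long infectious tail. The same holds for any increase in the growth rate of $\log Y$.

Theorems 2 and 3 identify two mechanisms that can imitate a change point: a profile with several modes, and unequal susceptibility. The extra waves in our constructions are small, and we have not determined how large they can be.

Our results concern the deterministic curve of one well-mixed population. For travelling waves in space, equation (2) has a two-sided kernel, and the induction in time used in Lemma 3 is not available. We leave open whether every unimodal two-sided kernel gives a single peak.

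## References

Alutto, M., Cianfanelli, L., Como, G. and Fagnani, F. (2023). On the dynamic behavior of the network SIR epidemic model. arXiv:2309.14583.

Barbour, A. D. and Reinert, G. (2013). Approximating the epidemic curve. *Electronic Journal of Probability* 18, no. 54.

Bootsma, M., Chan, D., Diekmann, O. and Inaba, H. (2023). The effect of host population heterogeneity on epidemic outbreaks. arXiv:2308.06593.

Diekmann, O. (1977). Limiting behaviour in an epidemic model. *Nonlinear Analysis* 1, 459–470.

Feng, O. Y., Chen, Y., Han, Q., Carroll, R. J. and Samworth, R. J. (2022). Nonparametric, tuning-free estimation of S-shaped functions. *Journal of the Royal Statistical Society B* 84, 1324–1352.

Ibragimov, I. A. (1956). On the composition of unimodal distributions. *Theory of Probability and Its Applications* 1, 255–260.

Karlin, S. (1968). *Total Positivity*, Vol. I. Stanford University Press.

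Kermack, W. O. and McKendrick, A. G. (1927). A contribution to the mathematical theory of epidemics. *Proceedings of the Royal Society A* 115, 700–721.

Novozhilov, A. S. (2008). On the spread of epidemics in a closed heterogeneous population. *Mathematical Biosciences* 215, 177–185.

Schilling, R. L., Song, R. and Vondraček, Z. (2012). *Bernstein Functions: Theory and Applications*, 2nd ed. De Gruyter.

Shi, X., Chen, M. and Dong, Y. (2021). Exploring the space-time pattern of log-transformed infectious count of COVID-19: a clustering-segmented autoregressive sigmoid model. arXiv:2102.13287.

Tverskoi, D., Gothard, A. and Rempala, G. A. (2026). Approximating peak prevalence in multistage SIR epidemics. arXiv:2607.01014.

Yamazato, M. (1978). Unimodality of infinitely divisible distribution functions of class L. *Annals of Probability* 6, 523–531.
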